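# Sharp amplification of the Gini purity gain by grouping in multi-classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates are conditionally independent given the class, the information gain of a group never exceeds the sum of the individual gains. We ask how far the population Gini purity gain can exceed the corresponding sum. For $R$ equally likely classes and $m\ge2$ conditionally independent categorical covariates, with no bound on the numbers of categories, we determine the largest ratio asymptotically as $R\to\infty$, uniformly in $m$. It is asymptotic to $\frac13(R/2)^{2/3}$ for pairs, has order $R^{m/(m+1)}$ for fixed $m$, and is asymptotic to $R/\log R$ when $m/\log R\to\infty$. For fixed $m\ge3$ the leading constant is given by a variational formula, which we evaluate only within a factor $1.19$. For fixed $m$ we also find, up to constant factors, the largest group gain at every level of the individual gains.

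**Keywords:** group feature screening; Gini impurity; purity gain; chi-squared information; subadditivity

**Mathematics Subject Classification:** 62H30, 62B10, 94A17

## 1. Introduction

Sure independence screening, introduced by Fan and Lv [6], ranks covariates by their marginal association with the response. For a categorical response, Ni and Fang [10] used the information gain, and He and Deng [9] extended it to groups of covariates. Wang, Deng and Xu [12] replaced entropy by the Gini impurity of Breiman et al. [5]. Their procedure, GP-SIS, ranks groups by purity gain, and their theory allows the number of classes to diverge. Sang and Dang [11] developed a related group procedure from the Gini distance correlation.

Groups are screened because a group may be visible when its members are not. Yet the simulation models in [12] generate the covariates one at a time given the class, with no dependence between them. In such models the information gain is subadditive, so the entropy index of a group never exceeds that of its best member. This raises a question about the Gini index: *how much larger can the purity gain of a conditionally independent group be than the sum of the purity gains of its members?*

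For equally likely classes, the purity gain is a multiple of the $\chi^2$-mutual information. Abbe and Boix-Adserà [1, Lemma A.7] proved that this information is subadditive for two equally likely classes. Gu and Polyanskiy [8] noted that subadditivity fails from three classes on, and proved an approximate version for weak, fully symmetric channels. Abin and Gohari [2] gave sufficient conditions under which other $f$-informations are exactly subadditive. A routine comparison with Shannon information bounds the ratio by $O(R/\log R)$, whatever the group size. We know of no work that determines the size of the failure.

In this paper, we determine it asymptotically. For $R$ equally likely classes and $m\ge 2$ conditionally independent categorical covariates, the largest ratio is
$$
(1+o(1))\,\frac{\kappa_m^{1/(m+1)}\,R}{(m+1)\,(R^{1/(m+1)}-1)}\qquad(R\to\infty),
$$
uniformly in $m$, where $\kappa_2=1/4$ and $1/4\le\kappa_m\le1/2$. The obvious example, in which each covariate reveals one digit of the class label, gives only order $R^{1-1/m}$ for fixed $m$. The true exponent $m/(m+1)$ is larger. It comes from a small set of classes that occupy combinations of categories which the other classes never produce.

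Section 2 defines the amplification factor, and Section 3 states its properties. Section 4 works out an exact example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Group amplification factor

### 2.1. Gini index and purity gain

Let $Y\in\{1,\dots,R\}$ have probabilities $p_r$, and let $X=(X_1,\dots,X_m)$ be a group of covariates, each with finitely many categories. A value of $X$ is called a *cell*. With $\pi_r=P(Y=r\mid X)$, the purity gain is
$$
GP(Y|X)=Gini(Y)-Gini(Y|X)=E\sum_{r=1}^R(\pi_r-p_r)^2 .
$$
It is the numerator of the Goodman–Kruskal measure $\tau$ [7].

A *balanced model* is one in which $p_r=1/R$ and $X_1,\dots,X_m$ are conditionally independent given $Y$. For such a model put
$$
\chi=R\cdot GP(Y|X),\qquad b_i=R\cdot GP(Y|X_i),\qquad s=\sum_{i=1}^m b_i .
$$
Let $W_i(\cdot|r)$ be the law of $X_i$ in class $r$, and let $Q_i$ be its marginal law. Categories of probability zero are discarded. The signal of class $r$ is
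$$
s_r=\sum_{i=1}^m b_{ir},\qquad\text{where}\quad b_{ir}=\sum_x\frac{W_i(x|r)^2}{Q_i(x)}-1 .
$$
Then $b_i=R^{-1}\sum_r b_{ir}$ and $\sum_r s_r=Rs$.

### 2.2. Amplification and vacancy

Taking suprema over balanced models with $R\ge2$ classes and $m\ge2$ covariates, define
$$
A(R,m)=\sup_{s>0}\frac{\chi}{s},\qquad F_{R,m}(t)=\sup\{\chi:\ s\le t\}.
$$
We call $A(R,m)$ the *amplification factor*. The lemma of [1] gives $A(2,m)=1$.

If $X_i$ has $J_i\ge2$ categories and $N=\prod_iJ_i$, the screening index of [12] is $e(X)=GP(Y|X)/\log N$. Likewise $e(X_i)=GP(Y|X_i)/\log J_i$.

**Proposition 2.1.** *$A(R,m)$ is the smallest constant $A$ such that $e(X)\le A\max_i e(X_i)$ in every balanced model with $R$ classes and $m$ covariates.*

Let $Q=Q_1\otimes\dots\otimes Q_m$. Call a cell $x$ *vacant* if $P(X=x)=0$, and let $v$ be the total $Q$-probability of the vacant cells. The *vacancy constant* is
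$$
\kappa_m=\sup_{s>0}\ \frac vs ,
$$
where the supremum is over balanced models with $m$ covariates and any number of classes.

**Proposition 2.2.** *We have $\kappa_2=1/4$, and $1/4\le\kappa_m\le1/2$ for every $m\ge2$.*

## 3. Group amplification property

We use the following conditions.

**Condition 1 (A1).** The covariates are categorical and conditionally independent given $Y$.

**Condition 2 (A2).** $p_r=1/R$ for every $r$.

**Condition 3 (A3).** The signal $s_r$ does not depend on $r$.

**Condition 4 (A4).** Every covariate has at most $J$ categories, where $J\ge2$ is fixed.

**Condition 5 (A5).** $c_1/R\le p_r\le c_2/R$ for positive constants $c_1,c_2$.

Conditions (A1) and (A2) define a balanced model. Slicing continuous covariates separately preserves conditional independence. Condition (A3) holds for the symmetric channels of [8].

Condition (A5) is one part of Condition (C1) in [12]. That condition also requires $\pi_r\le c_2/R$, which we do not assume. In a balanced model this further requirement makes $\chi$ at most a constant times the Shannon information, so $\chi/s$ stays bounded. Large amplification therefore needs cells in which some class is far more likely than it was a priori.

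**Theorem 3.1 (Order of the group gain).** *Fix $m\ge2$. Under (A1) and (A2), there are positive constants $c_m,C_m$ such that, for all $R\ge2$ and $t>0$,*
$$
c_m\,\Phi(t)\le \frac{F_{R,m}(t)}{t}\le C_m\,\Phi(t),
$$
*where*
$$
\Phi(t)=\begin{cases}
1, & t\le R^{-1},\\
(Rt)^{m-1}, & R^{-1}\le t\le R^{-1+1/m},\\
R^{1-1/m}, & R^{-1+1/m}\le t\le R^{-1/m},\\
(R^m t)^{1/(m+1)}, & R^{-1/m}\le t\le 1,\\
(R^m/t)^{1/(m+1)}, & 1\le t\le R^{1/m},\\
R/t, & t\ge R^{1/m}.
\end{cases}
$$
*Moreover, $F_{R,m}(t)/t\to1$ whenever $Rt\to0$.*

Thus amplification begins when the individual purity gains sum to order $R^{-2}$. It peaks when they sum to order $R^{-1}$.

**Theorem 3.2 (Sharp amplification).** *Under (A1) and (A2), as $R\to\infty$,*
$$
A(R,m)=(1+o(1))\,\frac{\kappa_m^{1/(m+1)}\,R}{(m+1)(R^{1/(m+1)}-1)}
$$
*uniformly in $m\ge2$. In particular:*

1. $A(R,2)\sim\frac13(R/2)^{2/3}$;
2. $A(R,m)\sim\kappa_m^{1/(m+1)}R^{m/(m+1)}/(m+1)$ *for fixed $m$*;
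3. $A(R,m)\sim R/\log R$ *if $m/\log R\to\infty$.*

By Proposition 2.2, the constant in item 2 is known within a factor $2^{1/(m+1)}$, which is below $1.19$ for $m\ge3$.

For screening, suppose that $m$ is fixed, $R=O(n^\varepsilon)$ for sample size $n$, and a group in a balanced model has index at least $cn^{-\tau}$. By Proposition 2.1 and Theorem 3.2, one of its members has index at least $c'n^{-\tau-\varepsilon m/(m+1)}$.

**Theorem 3.3 (Restricted models).** *Fix $m\ge2$. Over models satisfying (A1), (A2) and (A3), the supremum of $\chi/s$ has order $R^{1-1/m}$. The same holds with (A4) in place of (A3), the constants then depending also on $J$.*

The exponent $m/(m+1)$ thus requires both unequal class signals and growing numbers of categories.

**Theorem 3.4 (Unbalanced response).** *Fix class probabilities satisfying (A5). Over models satisfying (A1), the supremum of $GP(Y|X)/\sum_iGP(Y|X_i)$ lies between $(c_1/c_2)^3A(R,m)$ and $(c_2/c_1)^3A(R,m)$.*

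## 4. Numerical studies

We compare two balanced models with $m=2$. All values come from exact formulas.

**Model 1: digits.** Let $R$ be a square and let $Y=(X_1,X_2)$ be uniform on a $\sqrt R\times\sqrt R$ grid. Then $\chi=R-1$ and $b_i=\sqrt R-1$, so $\chi/s=(\sqrt R+1)/2$.

**Model 2: vacant cells.** Let $R=2h^3$. Each covariate consists of a colour in $\{0,1\}$ and a number in $\{1,\dots,h\}$. For each of the $2h^2$ cells whose two colours differ, one class always produces that cell. The other classes form two equal blocks. In block $c$, both covariates have colour $c$ and independent uniform numbers.

Each covariate is marginally uniform, so $1+b_i=2(1-1/h)+2h/h$. The pair identifies each of the $2h^2$ special classes and both blocks, and nothing more, so $1+\chi=2h^2+2$. Hence
$$
\frac{\chi}{s}=\frac{2h^2+1}{6-4/h}\sim\frac13\Big(\frac R2\Big)^{2/3}.
$$

**Table 1.** Ratio of the group gain to the sum of the individual gains.

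| $h$ | $R$ | Model 1 | Model 2 | $\frac13(R/2)^{2/3}$ |
|---|---|---|---|---|
| 2 | 16 | 2.50 | 2.25 | 1.33 |
| 8 | 1024 | 16.50 | 23.45 | 21.33 |
| 18 | 11664 | 54.50 | 112.33 | 108.00 |
| 32 | 65536 | 128.50 | 348.77 | 341.33 |
| 50 | 250000 | 250.50 | 844.76 | 833.33 |

In Model 2, either covariate alone hides the special classes among the blocks, while a disagreement of colours removes both blocks at once. By Theorem 3.2, this model is asymptotically extremal.

## 5. Conclusions

For conditionally independent covariates, grouping cannot raise the entropy index above that of the best member. With $R$ balanced classes and fixed group size $m$, it can raise the Gini index by a factor of order $R^{m/(m+1)}$, and by no more. These statements concern population indices, and we make no claim about their estimation.

We have not evaluated $\kappa_m$ for $m\ge3$. The ratio $v/s$ equals $1/4$ when either two or three covariates reveal a balanced binary label. We do not know whether it can be larger.

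## Appendix

Models are balanced unless stated otherwise. Write $\langle f\rangle=R^{-1}\sum_rf(r)$ and $\rho=m/(m+1)$, and put
$$
L_i(r)=\frac{W_i(X_i|r)}{Q_i(X_i)},\qquad u_i=L_i-1,\qquad L=\prod_iL_i,\qquad \Lambda=\langle L\rangle .
$$
Under $Q$ the vectors $L_i$ are independent, with $E_Qu_i(r)=0$ and $E_Qu_i(r)^2=b_{ir}$. Also $\langle u_i\rangle=0$ at every cell. The law of $X$ has density $\Lambda$ with respect to $Q$, so $v=Q(\Lambda=0)$.

We have $\pi_r=L(r)/(R\Lambda)$ when $\Lambda>0$, and we set $\pi_r=1/R$ otherwise. Then
$$
1+\chi=\sum_rE_Q[\pi_rL(r)]=\sum_rE[\pi_r\mid Y=r].\tag{1}
$$
In particular, $1+\chi$ is at most $R$ and at most the number of cells.

*Splitting* a category means dividing it into equally likely subcategories by independent randomization. It preserves conditional independence and all purity gains.

**Proof of Proposition 2.1.** We have
$$
GP(Y|X)\le A(R,m)\sum_ie(X_i)\log J_i\le A(R,m)\max_ie(X_i)\,\log N .
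$$
Conversely, take a model with $s>0$ and split every category of $X_i$ into $2\lceil e^{\lambda b_i}\rceil$ parts. As $\lambda\to\infty$, we get $\lambda R\max_ie(X_i)\to1$ and $\lambda R\,e(X)\to\chi/s$. □

**Proof of Proposition 2.2.** Take two classes, let $X_1=X_2=Y$, and let the other covariates be constant. Then $v=1/2$ and $s=2$, so $\kappa_m\ge1/4$.

For the upper bound let $S=\sum_iu_i$. Since $\langle S\rangle=0$, we have $\langle(1+S/2)^2\rangle\ge1$. On $\{\Lambda=0\}$ every $L(r)$ vanishes. Therefore
$$
v\le\frac1R\sum_rE_Q\big[(1+S(r)/2)^2;\ L(r)=0\big].\tag{2}
$$
Fix $r$. Define $y_i$ by $Q(L_i(r)>0)=1/(1+y_i)$, and let $y=\sum_iy_i$. Then $E_Q[u_i(r)\mid L_i(r)>0]=y_i$, and Cauchy–Schwarz gives $y_i\le b_{ir}$. Also $E_Q(1+S(r)/2)^2=1+s_r/4$. By Jensen's inequality on the event $\{L(r)>0\}$, the $r$th expectation in (2) is at most
$$
1+\frac{s_r}4-\frac{(1+y/2)^2}{\prod_i(1+y_i)} .
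$$
For $m=2$ the last fraction is at least $1$ by the arithmetic–geometric mean inequality. Hence $v\le s/4$.

For general $m$ the fraction is at least $e^{-y}(1+y/2)^2$, and we claim that this is at least $1-y/4$. Only $0\le y<4$ needs checking. There the function $-y+2\log(1+y/2)-\log(1-y/4)$ has derivative
$$
\frac{(y-1)(y-2)}{(2+y)(4-y)},
$$
and its values at $0$ and $2$ are $0$ and $3\log2-2>0$. This proves the claim. Since $y\le s_r$, the $r$th expectation in (2) is at most $s_r/2$, and $v\le s/2$. □

**Lemma 1.** *Let $g(y)=(1+y/m)^m-1$, $d_r=E_Q(\pi_r-1/R)^2$ and $V=\sum_rd_r$. Then*
$$
\chi\le\sum_r\min\big\{1,\sqrt{g(s_r)\,d_r}\big\},\tag{3}
$$
*and, for $0<\eta<1$,*
$$
V\le\min\Big\{1,\ Q(\Lambda\le\eta)+\frac{\chi}{\eta R}\Big\}.\tag{4}
$$

*Proof.* By (1), $\chi$ is the sum over $r$ of
$$
E_Q[\pi_r(L(r)-1)]=E_Q[(\pi_r-1/R)(L(r)-1)].
$$
The left side is at most $E_QL(r)=1$. The right side is at most $\sqrt{g(s_r)d_r}$, because $E_Q(L(r)-1)^2=\prod_i(1+b_{ir})-1\le g(s_r)$. This gives (3).

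For (4), note that $\sum_r(\pi_r-1/R)^2\le1$ and $E_Q[\Lambda\sum_r(\pi_r-1/R)^2]=\chi/R$. Treat the events $\{\Lambda\le\eta\}$ and $\{\Lambda>\eta\}$ separately. □

**Lemma 2.** *(a) $Q(\Lambda\le1/4)\le5s/2$. (b) $Q(\Lambda\le1-\epsilon)\le m^2s^2/\epsilon^2$ for $0<\epsilon<1$.*

*Proof.* (a) The function $\psi(z)=z\log z-z+1$ is nonnegative and exceeds $2/5$ on $[0,1/4]$. With $I$ denoting Shannon information, conditional independence gives
$$
E_Q\psi(\Lambda)=\sum_iI(X_i;Y)-I(X;Y)\le\sum_i\log(1+b_i)\le s .
$$

(b) Let $u_i^+$ and $u_i^-$ be the positive and negative parts of $u_i$. Since $u_i\ge-1$,
$$
L\ge\Big(1-\sum_iu_i^-\Big)\Big(1+\sum_iu_i^+\Big)=1+\sum_iu_i-\sum_{i\ne j}u_i^-u_j^+ .
$$
Averaging over classes gives $1-\Lambda\le\sum_{i\ne j}\langle u_i^2\rangle^{1/2}\langle u_j^2\rangle^{1/2}$. By Cauchy–Schwarz and independence, the right side has second moment at most $m^2\sum_{i\ne j}b_ib_j\le m^2s^2$. Apply Markov's inequality. □

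**Lemma 3.** *Take a base model with $q\ge1$ classes, cell law $P^0$, marginals $Q_i^0$ and $s=s^0$. Let $1\le k<R$, with $q$ dividing $R-k$. Suppose that $k$ distinct cells $z$ satisfy $P^0(z)\le\gamma/R$ and $Q_i^0(z_i)\ge1/a$ for all $i$. Then some model with $R$ classes and the same categories has*
$$
s\le s^0+\frac{mka}{R-k},\qquad \chi\ge(1-2\gamma)k .
$$

*Proof.* Use $(R-k)/q$ copies of each base class, and call the set of these copies $B$. For each chosen cell add one class that always produces it. With $\delta=k/R$ we have $Q_i\ge(1-\delta)Q_i^0$, so
$$
1+b_i\le\frac{(1-\delta)(1+b_i^0)+\delta a}{1-\delta}.
$$
This gives the bound on $s$.

Each added class contributes at least $1/(1+\gamma)\ge1-\gamma$ to (1). Put $\pi_B=\sum_{r\in B}\pi_r$, which equals $1$ outside the chosen cells. The classes in $B$ contribute
$$
R\,E\sum_{r\in B}\pi_r^2\ge\frac R{|B|}E\pi_B^2=E[\pi_B\mid Y\in B]\ge1-\frac{k\gamma}R .
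$$
Adding the contributions proves the bound on $\chi$. □

**Lemma 4.** *For $0<\theta<1$, there is a model satisfying (A3) with*
$$
s\le m(\theta^{-1}-1),\qquad 1+\chi\ge \frac{R}{1+R\theta^m}.
$$

*Proof.* Let $X_i$ be a random set of classes that contains $Y$ and contains each other class independently with probability $\theta$. The posterior given $X_i$ is uniform on $X_i$, so
$$
1+b_i=R\,E|X_i|^{-1}=\frac{1-(1-\theta)^R}{\theta}.
$$
The posterior given $X$ is uniform on $\bigcap_iX_i$, whose expected size is at most $1+R\theta^m$. Apply Jensen's inequality. □

**Proof of Theorem 3.1.** Constants depend only on $m$. Write $F=F_{R,m}$ and $w=\min\{t,1\}$.

*Upper bound.* Let $s\le t$. The range $t\ge R^{1/m}$ follows from $\chi\le R$, so assume $t\le R^{1/m}$. We have $g(y)\le C(y+y^m)$ and $\min\{1,\sqrt z\}\le z^{1/(m+1)}$. By (3), Cauchy–Schwarz and Hölder's inequality,
$$
\chi\le C\sqrt{RtV}+C\min\big\{(Rt)^{m/2}V^{1/2},\ (Rt)^\rho V^{1/(m+1)}\big\}.\tag{5}
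$$
By (4) and Lemma 2(b), $V\le C\max\{w^2,\chi/R\}$.

Suppose first that $\chi\ge Rw^2$. Substitute $V\le C\chi/R$ in (5). One of the two summands is at least $\chi/2$, and solving for $\chi$ gives
$$
\chi\le Ct\max\big\{1,\ \min\{(Rt)^{m-1},R^{1-1/m}\}\big\}\le Ct\,\Phi(t).
$$
Suppose next that $\chi<Rw^2$. If $t\le R^{-1/m}$, then $\chi/t\le Rt\le\Phi(t)$. Otherwise $Rt\ge1$, and (5) with $V\le Cw^2$ gives $\chi\le C(Rt)^\rho w^{2/(m+1)}=Ct\,\Phi(t)$.

*Lower bound.* Replace each covariate independently by a blank category with probability $1-\lambda$. This multiplies $s$ by $\lambda$ and leaves at least the fraction $\lambda^m$ of $\chi$. Hence
$$
F(\lambda t)\ge\lambda^mF(t)\qquad(0<\lambda\le1).\tag{6}
$$
Blanking $X_1=Y$ in the same way, with the other covariates constant, shows that $F(t)\ge t$ for $t\le R-1$. This covers the first range.

For $R^{-1+1/m}\le t\le R^{1/m}$, put $a=\lceil(4R)^{1/m}\rceil\le3R^{1/m}$ and $k=\max\{1,\lfloor tR^{1-1/m}/2\rfloor\}\le R/2$. Apply Lemma 3 to a single base class that is uniform on $\{1,\dots,a\}^m$, with $\gamma=1/4$. We get $\chi\ge k/2$ and $s\le6mt$. By (6),
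$$
F(t)\ge c\,tR^{1-1/m}.\tag{7}
$$
This covers the third range. The second follows from (6) and (7) at $t=R^{-1+1/m}$. The sixth follows from monotonicity and (7) at $t=R^{1/m}$.

Now let $R^{-1/m}\le t\le R^{1/m}$. Put $K=t\Phi(t)\le R$ and $a=2(Rt/w^2)^{1/(m+1)}$. Then
$$
aw/2\ge1,\qquad K=w^2(a/2)^m,\qquad Ka=2Rt .
$$
If $K<12$, it suffices that $F(t)\ge F(R^{-1+1/m})\ge c$. Assume $K\ge12$.

Take a base model with two classes, in which $X_1$ and $X_2$ independently reveal the class with probability $w$ and are otherwise blank. The other covariates are constant, so $s^0=2w$. The two cells in which $X_1$ and $X_2$ reveal different classes are vacant. Split each revealing category into $\lfloor aw/2\rfloor$ parts and each constant covariate into $\lfloor a\rfloor$ parts. This yields
$$
2\lfloor aw/2\rfloor^2\lfloor a\rfloor^{m-2}\ge K/2
$$
vacant cells whose coordinates all have marginal probability at least $1/a$.

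Choose $k\in[K/3,K/2]$ with $R-k$ even. Lemma 3 with $\gamma=0$ gives $\chi\ge K/3$ and $s\le2(m+1)t$. By (6), this covers the fourth and fifth ranges.

*Weak signals.* Since $g$ is convex and $g(0)=0$, we have $\sum_rg(s_r)\le g(Rt)$. So (3), (4) and Lemma 2(b) give
$$
\Big(\frac\chi t\Big)^2\le\frac{g(Rt)}{Rt}\Big(\frac{m^2Rt}{\epsilon^2}+\frac{\chi/t}{1-\epsilon}\Big).
$$
As $Rt\to0$, it follows that $\limsup F(t)/t\le1/(1-\epsilon)$ for every $\epsilon\in(0,1)$. Together with $F(t)\ge t$, this proves the last assertion. □

The sharp constant needs two further lemmas. The first uses the two-point bound on a Laplace transform familiar from Bennett's inequality [4]. The second replaces a mixture by a random sample of its components, a standard device used, for example, in [3].

**Lemma 5.** *If $\xi_1,\dots,\xi_q$ are i.i.d., bounded and nonnegative, with mean $\mu>0$, then, with $0/0=0$,*
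$$
E\,\frac{\sum_j\xi_j^2}{\sum_j\xi_j}\le\frac{E\xi_1^2}{\mu}.
$$

*Proof.* Scale so that $\mu=1$. Put $\sigma=E\xi_1^2\ge1$ and $U=\xi_2+\dots+\xi_q$. The size-biased law of $\xi_1$ has mean $\sigma$. Apply Jensen's inequality under this law to the concave function $z/(z+U)$ and to the convex function $(1-e^{-yz})/z$. We obtain
$$
E\frac{\xi_1^2}{\xi_1+U}\le E\frac\sigma{\sigma+U},\qquad Ee^{-y\xi_1}\le1-\frac{1-e^{-y\sigma}}\sigma .
$$
The substitution $z=(1-e^{-y\sigma})/\sigma$ then gives
$$
E\frac1{\sigma+U}=\int_0^\infty e^{-y\sigma}(Ee^{-y\xi_1})^{q-1}dy\le\int_0^{1/\sigma}(1-z)^{q-1}dz\le\frac1q .
$$
Summing over the $q$ terms completes the proof. □

**Lemma 6.** *Fix $m\ge2$, $K\ge1$ and $0<\epsilon<1$. There are $\eta\in(0,1)$ and $T\ge m/\epsilon$ such that every model with $s\le K$, whatever its number of classes, satisfies*
$$
Q(\Lambda\le\eta)\le\kappa_m s^{(T)}+\epsilon,\qquad\text{where}\quad s^{(T)}=\frac1R\sum_{r:\,s_r\le T}s_r .
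$$

*Proof.* Fix an integer $q\ge2$ with $\sqrt{mK/q}\le\epsilon/4$.

*Step 1: models with $q$ classes.* In such a model, the law of $L_i$ under $Q$ is a probability measure $\nu_i$ on the simplex $\{z\in[0,\infty)^q:\langle z\rangle=1\}$ with mean $(1,\dots,1)$. Conversely, any such measure defines a covariate with values in the simplex, whose law in class $r$ is $z_r\nu_i(dz)$. The set of all such tuples $(\nu_1,\dots,\nu_m)$ is weakly compact. On it, the function
$$
H_\theta=E_Q(1-\Lambda/\theta)_+-\kappa_ms
$$
is continuous, and it decreases to $Q(\Lambda=0)-\kappa_ms$ as $\theta\downarrow0$.

This limit is nonpositive. Indeed, recording only the support of each $z$ gives a model with finitely many categories and the same $Q(\Lambda=0)$, and by Jensen's inequality $s$ does not increase.

The compact sets $\{H_\theta\ge\epsilon/4\}$ therefore decrease to the empty set. Hence there is $\theta\in(0,1)$ such that $H_\theta<\epsilon/4$ for all models with $q$ classes. Put $\eta=\theta\epsilon/4$.

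*Step 2: sampling classes.* Given a model with $s\le K$, draw $r_1,\dots,r_q$ independently and uniformly from its classes. Let $\mathbb E$ denote expectation over this draw. Use primes for the model whose $j$th class has the laws $W_i(\cdot|r_j)$. Put
$$
M_i=\frac1q\sum_jL_i(r_j),\qquad \Lambda^*=\frac1q\sum_jL(r_j),\qquad Z=\{\Lambda\le\eta\}.
$$
Then $Q_i'=M_iQ_i$, and
$$
E_{Q'}(1-\Lambda'/\theta)_+=E_Q\Big(\prod_iM_i-\frac{\Lambda^*}\theta\Big)_+\ge Q(Z)-\sum_iE_Q|M_i-1|-\frac{E_Q[\Lambda^*;Z]}\theta .
$$
Here we used subadditivity of total variation for product measures. Now $\mathbb E\Lambda^*=\Lambda$ and $\mathbb EE_Q(M_i-1)^2=b_i/q$. Averaging and using Step 1 gives
$$
Q(Z)\le\kappa_m\,\mathbb Es'+3\epsilon/4.\tag{8}
$$

*Step 3: classes with large signal.* Let $\mathcal H=\{r:s_r>T\}$ with $T>K$, and let $\delta=|\mathcal H|/R\le K/T$. We have
$$
1+b_i'=E_Q\frac{\sum_jL_i(r_j)^2}{\sum_jL_i(r_j)}\le q .
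$$
The sample meets $\mathcal H$ with probability at most $q\delta$. If it does not, we may replace $L_i$ by $\tilde L_i=L_i1_{\mathcal H^c}$ in this ratio.

At a fixed cell, the $\mathbb E$-mean of the modified ratio is at most $\mathbb E\sum_j\tilde L_i(r_j)\le q$. By Lemma 5, it is also at most $\langle\tilde L_i^2\rangle/\langle\tilde L_i\rangle$ when $\langle\tilde L_i\rangle>0$. Since $1-\langle\tilde L_i\rangle$ is nonnegative with $Q$-mean $\delta$, we have $Q(\langle\tilde L_i\rangle<1-\sqrt\delta)\le\sqrt\delta$. Finally, $\sum_iE_Q\langle\tilde L_i^2\rangle\le m+s^{(T)}$. Thus
$$
m+\mathbb Es'\le m(q^2\delta+q\sqrt\delta)+\frac{m+s^{(T)}}{1-\sqrt\delta}.
$$
For large $T$, depending only on $m$, $K$ and $\epsilon$, this gives $\mathbb Es'\le s^{(T)}+\epsilon/4$. Substitute in (8) and use $\kappa_m\le1$. □

**Proof of Theorem 3.2.** By passing to subsequences, it suffices to treat fixed $m$ and $m\to\infty$.

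*Fixed $m$, lower bound.* Fix a base model with $q$ classes, $s^0>0$ and $v>0$. Put $a=(Rs^0/v)^{1/(m+1)}$. Split each category $x$ of $X_i$ into $\lfloor aQ_i^0(x)\rfloor$ parts, which is at least one for large $R$. The number of vacant cells becomes
$$
k_0=\sum_{x\text{ vacant}}\ \prod_i\lfloor aQ_i^0(x_i)\rfloor\sim va^m .
$$
Choose $k\in(k_0-q,k_0]$ with $q$ dividing $R-k$. Then $ka\sim Rs^0$ and $k=o(R)$. Lemma 3 gives $\chi\ge k$ and $s\le(1+o(1))(m+1)s^0$. Hence
$$
A(R,m)\ge(1-o(1))\Big(\frac v{s^0}\Big)^{1/(m+1)}\frac{R^\rho}{m+1}.\tag{9}
$$
Let $v/s^0$ approach $\kappa_m$.

*Fixed $m$, upper bound.* Theorem 3.1 gives
$$
\chi/s\le CR^\rho\min\{s,1/s\}^{1/(m+1)}+CR^{1-1/m}.
$$
So for a large enough constant $K$, only models with $1/K\le s\le K$ need consideration. In these, $\chi=O(R^\rho)=o(R)$.

Fix $\epsilon\in(0,1)$ and take $\eta,T$ from Lemma 6. By (4) and $\kappa_m\ge1/4$, for large $R$,
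$$
V\le\kappa_ms^{(T)}+2\epsilon\le\kappa_m(s^{(T)}+8\epsilon).
$$
In (3), the classes with $s_r\le T$ contribute at most $\sqrt{Rg(T)}=o(R^\rho)$. For the other classes, $g(s_r)\le((1+\epsilon)s_r/m)^m$. By $\min\{1,\sqrt z\}\le z^{1/(m+1)}$ and Hölder's inequality, they contribute at most
$$
(1+\epsilon)\Big(\frac{R(s-s^{(T)})}m\Big)^\rho V^{1/(m+1)}\le(1+\epsilon)\,\kappa_m^{1/(m+1)}R^\rho\,\frac{s+8\epsilon}{m+1}.
$$
The last step is the weighted arithmetic–geometric mean inequality. Divide by $s\ge1/K$, let $R\to\infty$, and then let $\epsilon\to0$.

*Growing $m$.* Now $\kappa_m^{1/(m+1)}\to1$. Put $\ell=\log R$, $\lambda=\ell/(m+1)$ and $D=(m+1)(e^\lambda-1)$. We must show that $A(R,m)\sim R/D$.

*Upper bound.* For $y_0>0$ and $\beta=g(y_0)$,
$$
\min\{1,\sqrt{g(y)d}\}\le y/y_0+\beta d/4\qquad(y,d\ge0).
$$
This is trivial for $y\ge y_0$, and otherwise follows from $g(y)\le\beta y/y_0$. By (3), (4) with $\eta=1/4$, and Lemma 2(a),
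$$
(1-\beta/R)\,\chi\le(R/y_0+\beta)\,s.\tag{10}
$$
Let $\omega=\min\{m+1,\ell\}\to\infty$ and choose $\beta=e^{m\lambda}/\omega^2$. Since $D\le\omega e^\lambda$, we have $\beta\le R/(\omega D)$. Also $\beta/R\to0$. With $\epsilon=2m^{-1}\log\omega$,
$$
y_0\ge m(e^{\lambda-\epsilon}-1)\ge m(e^\lambda-1)\big(1-\epsilon(1+1/\lambda)\big).
$$
Here $\epsilon(1+1/\lambda)\le6\omega^{-1}\log\omega\to0$. Thus $y_0\ge(1-o(1))D$, and (10) gives $A(R,m)\le(1+o(1))R/D$.

*Lower bound for $m\le\ell^{2/3}$.* Repeat the construction for (9) with the base model from the first paragraph of the proof of Proposition 2.2. It has $q=2$, $v=1/2$ and $s^0=2$. Now $a=(4R)^{1/(m+1)}$ satisfies $m/a\to0$, so
$$
k_0=2\lfloor a/2\rfloor^2\lfloor a\rfloor^{m-2}\sim va^m .
$$
Therefore (9) still holds. Its right side is asymptotic to $R/D$, because $\lambda\to\infty$.

*Lower bound for $m>\ell^{2/3}$.* Apply Lemma 4 with $\theta=(R\ell)^{-1/m}$, which gives $\chi\ge(1-o(1))R$. The function $\zeta(z)=(e^z-1)/z=\int_0^1e^{zy}dy$ satisfies $\zeta(z+d)\le e^d\zeta(z)$ for $d\ge0$. Since $D=\ell\,\zeta(\lambda)$,
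$$
s\le(\ell+\log\ell)\,\zeta\Big(\frac{\ell+\log\ell}m\Big)\le D\Big(1+\frac{\log\ell}\ell\Big)\exp\Big(\frac\ell{m(m+1)}+\frac{\log\ell}m\Big).
$$
The right side is $(1+o(1))D$, which completes the proof. □

**Proof of Theorem 3.3.** Under (A3), (3) gives $\chi^2\le Rg(s)V$. There are three cases.

- If $s\le1$, then (4) and Lemma 2(b) give $\chi^2\le CRs^3+Cs\chi$. Hence $\chi\le C\sqrt R\,s\le CR^{1-1/m}s$.
- If $1\le s\le R^{1/m}$, then $\chi\le C\sqrt{Rs^m}\le CR^{1-1/m}s$.
- If $s\ge R^{1/m}$, then $\chi\le R\le R^{1-1/m}s$.

For the lower bound, Lemma 4 with $\theta=(2R)^{-1/m}$ gives $\chi\ge R/6$ and $s\le m(2R)^{1/m}$.

Under (A4), Theorem 3.1 gives the upper bound when $s\le R^{-1/m}$. Otherwise $\chi\le J^m\le J^mR^{1-1/m}s$.

For the lower bound, take one base class with independent Bernoulli$(1/a)$ covariates, where $a=(4R)^{1/m}$. Apply Lemma 3 to the cell $(1,\dots,1)$, with $k=1$ and $\gamma=1/4$. This gives $\chi\ge1/2$ and $s\le ma/(R-1)$. □

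**Proof of Theorem 3.4.** Keep the class-conditional laws fixed. Let $W(\cdot|r)$ denote the law in class $r$ of either the group or one of its members. Write $E_p$ and $\operatorname{Var}_p$ for the mean and variance over $r$ under the class probabilities $p$. The purity gain is
$$
GP_p=\sum_x\frac{\sum_rp_r^2\,\big(W(x|r)-E_pW(x|\cdot)\big)^2}{E_pW(x|\cdot)} .
$$
By (A5), it lies between $c_1/R$ and $c_2/R$ times $\sum_x\operatorname{Var}_pW(x|\cdot)/E_pW(x|\cdot)$.

Passing from uniform probabilities to $p$ multiplies the mean of a nonnegative function by a factor in $[c_1,c_2]$. The same holds for its variance, since $\operatorname{Var}_pf=\min_cE_p(f-c)^2$. Hence
$$
\frac{c_1^2}{c_2}\,GP_{\rm unif}\le GP_p\le\frac{c_2^2}{c_1}\,GP_{\rm unif}.
$$
Apply this to the group and to each member, and take suprema. □
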